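# Sharp Limits for the Mean and Covariance of Varying Coefficients across Many Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately one can estimate the mean and the covariance, across $G$ groups, of group-specific regression coefficients. The $n\ge G$ observations are i.i.d., the number of regressors is fixed, and the regressors, coefficients and error variance are bounded. Designs may differ across groups, subject to lower bounds on the group probabilities and on the variation within groups. These bounds guarantee each group an expected number $L\asymp n/G$ of informative observations in every direction. We show that the minimax error is of order $n^{-1/2}+G^{-A(\tau)}$, with $\tau=L/\log G$, up to a power of $\log G$ in the second term. The function $A$ is the value of an extremal problem in the complex plane, and
$$A(\tau)=\frac2\pi\int_0^{\pi\sqrt\tau}\sqrt{1-t^2}\,dt\qquad\text{for }\tau\le\frac1{\pi^2+4}.$$
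For bounded average group size the error is therefore $\exp(-2\sqrt{L\log n})$, up to logarithmic factors. Root-$n$ estimation has a sharp threshold in $\tau$, which lies between $0.0902$ and $1/\pi^2\approx0.1013$. By contrast, already with one regressor, the average of the Li–Racine kernel estimates is not uniformly consistent for bounded average group size. It is not uniformly root-$n$ consistent for any limiting $\tau<1/2$. Both failures hold for every choice of bandwidth.

**Keywords:** Categorical regressors, random coefficients, multi-level models, minimax lower bounds, subharmonic functions.

## 1 Introduction

The categorical kernel of Aitchison & Aitken (1976) lets a thinly populated cell draw on observations from other cells. Li & Racine (2007) brought this device to varying coefficient models and proposed it for hierarchical data and small area estimation. In their application, a regression of achievement on homework has coefficients that depend on the school. The estimates are summarized by their average (the "fixed effects") and by their variances and correlation (the "random effects"). No distribution is imposed on the coefficients, and they may be related to the design within each school.

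Their theory holds the number of groups fixed, as does the later treatment of purely categorical covariates by Li, Ouyang & Racine (2013). Borrowing across groups matters most, however, when groups are numerous and small. We ask how far these two summaries can be improved in that setting, by any method.

The obstacle is that some groups have a singular sample design, and their coefficients need not resemble those of the other groups. This difficulty is familiar from correlated random coefficient panels; see Chamberlain (1992), Graham & Powell (2012) and Arellano & Bonhomme (2012). Botosaru & Powell (2026) study identification of coefficient moments with fewer observations per unit than coefficients. That literature holds the panel length fixed, whereas i.i.d. sampling makes group sizes random. For a binary treatment, Lee & Weidner (2021) obtain bounds from polynomial approximations of inverse probabilities. Zeng, Balakrishnan, Han & Kennedy (2024) give minimax bounds for the average treatment effect with many cells of arbitrary probabilities.

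Mathematically, the closest work is that of Wu & Yang (2019) on estimating the support size of a distribution. The scalar approximation problem to which we reduce our question also underlies theirs. In our notation, they show that the logarithm of their risk has order $-\max\{\sqrt{L\log G},L,1\}$, with upper and lower constants that do not match. Polyanskiy & Wu (2019) characterize such risks by convex duality and bound them by complex analysis, as do Polyanskiy, Suresh & Wu (2017). Our lower bound uses both of these ideas.

Knowing the logarithm of the risk up to a constant factor does not determine a rate of convergence. We determine the risk itself up to logarithmic factors, for both summaries, any fixed number of regressors, and all large $G\le n$, under conditions (2) and (3) below. To our knowledge two steps are new. One reduces arbitrary multivariate designs to the scalar problem with no loss in the exponent. The other identifies that exponent and evaluates it by an explicit conformal map. The evaluation leaves a short interval of $\tau$, on which we have a variational formula and explicit bounds less than $0.01$ apart.

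Section 2 gives the model and the estimators, and Section 3 states the minimax results. Section 4 compares them with kernel smoothing, and Section 5 summarizes. All proofs are in the appendices.

## 2 Estimation of Varying Coefficient Models with Many Groups

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d., where $X_i\in\mathbb R^p$ and $Z_i\in\{1,\dots,G\}$ is a group identifier. The model is
$$Y_i=X_i'\beta(Z_i)+u_i,\qquad E(u_i|X_i,Z_i)=0.\tag{1}$$
Fix $p\ge1$, $\kappa,\epsilon\in(0,1)$ and $0<c_0\le(1-\epsilon)/(4p)$. Let $\mathcal P$ be the class of distributions satisfying (1) and
$$X_i\in[-1,1]^p,\qquad \beta(g)\in[-1,1]^p\ \text{ for all } g,\qquad E(u_i^2|X_i,Z_i)\le1,\tag{2}$$
$$P(Z_i=g)\ge\kappa/G,\qquad P(|v'X_i|\ge c_0\,|\,Z_i=g)\ge\epsilon\quad\text{for all $g$ and all unit vectors $v$.}\tag{3}$$
For bounded regressors, the second part of (3) is a quantitative form of the usual requirement that $E(X_iX_i'|Z_i=g)$ be nonsingular. The upper limit on $c_0$ is used only for the lower bounds. No upper bound is placed on the group probabilities.

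The targets weight the groups equally:
$$\bar\beta=\frac1G\sum_{g=1}^G\beta(g),\qquad \Omega=\frac1G\sum_{g=1}^G\beta(g)\beta(g)'-\bar\beta\bar\beta'.$$
For $\theta=\bar\beta$ or $\theta=\Omega$, and with $|\cdot|$ the Euclidean norm, define
$$R_n(\theta)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\big(E|\hat\theta-\theta|^2\big)^{1/2}.$$
Throughout we write
$$L=\epsilon\kappa n/G,\qquad \ell=\log G,\qquad \tau=L/\ell.$$

With the group identifier as the only smoothing variable, the estimator of Li & Racine (2007) is
$$\hat\beta_\lambda(g)=\Big[\sum_iX_iX_i'\lambda^{\mathbf 1(Z_i\ne g)}\Big]^{-1}\sum_iX_iY_i\lambda^{\mathbf 1(Z_i\ne g)},\qquad 0<\lambda\le1.\tag{4}$$

Our estimator instead corrects for the singular groups with signed weights, in the spirit of Good & Toulmin (1956). It estimates $G^{-1}\sum_g\theta_g$, where either $\theta_g=\beta(g)$ and $k=p$, or $\theta_g=\beta(g)\beta(g)'$ and $k=2p$.

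Fix a measurable rule that assigns to each list of fewer than $p$ vectors a unit vector orthogonal to them. Split a $k$-tuple $(x_1,\dots,x_k)$ into consecutive blocks of length $p$. Let $B_r=\{x:|v_r'x|\ge c_0\}$, where $v_r$ is assigned to the entries that precede $x_r$ in its block. Call the tuple *admissible* if $x_r\in B_r$ for all $r$. Each block of an admissible tuple has absolute determinant at least $c_0^p$, and hence a bounded inverse.

Let $I$ be an ordered $k$-tuple of distinct observations from group $g$ whose regressors are admissible. Solve the $p$ equations $Y_i=X_i'b$ in each block. Let $T_I$ be the solution if $k=p$, and the outer product of the two solutions if $k=2p$. Given all regressors and group labels,
$$T_I\text{ has mean }\theta_g\text{ and a uniformly bounded second moment.}\tag{5}$$

Now draw $N\sim\text{Poisson}(n-n^{2/3})$. If $N>n$, report zero. Otherwise keep the first $N$ observations, give them independent uniform arrival times in $[0,1]$, and proceed as follows in each group $g$.

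1. Scan the observations in order of arrival, accepting the first that lies in $B_1$, then the next that lies in $B_2$, and so on. Start afresh whenever a $k$-tuple is completed. Let $K_g$ be the number of completed tuples. Let $\bar T_g$ be the average of their $T_I$, with $\bar T_g=0$ if $K_g=0$.

2. For every admissible $I$ in the group, draw $w$ uniformly from the simplex $\{w\in[0,1]^k:\sum_rw_r=1\}$. Retain each observation $i\notin I$ of the group independently with probability $\sum_rw_r\mathbf 1(X_i\in B_r)$. Let $N_I$ be the number retained.

3. Put
$$\hat\theta_g=\bar T_g-\sum_{I\text{ admissible}}a_{N_I+k}\,\frac{N_I!}{(N_I+k)!}\,T_I.\tag{6}$$

The weights $a_j$ are constructed in Lemma A.1 when $L\le\ell$. When $L>\ell$, the sum in (6) is omitted. We average (6) over the groups and truncate each entry to $[-1,1]$. The two choices of $k$ then give estimators of $\bar\beta$ and $\Omega$. Averaging over the auxiliary randomization cannot increase the risk.

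## 3 Asymptotic Analysis Allowing for Many Groups

Write $q_\mu(j)=e^{-\mu}\mu^j/j!$. The bias of (6) turns out to be an average of $F(\mu)=\sum_ja_jq_\mu(j)$ over values of $\mu$ that are essentially at least $L$. Here $F(0)=1$, while the variance of the weights limits the growth of $F$ in the complex plane. This leads to the following problem, in which $\varphi$ plays the role of $\log|F|$ plus a constant.

For $z\in\mathbb C$ let
$$\Psi_L(z)=\inf_{\mu\ge L}\frac{|z-\mu|^2}{2\mu}=\begin{cases}|z-L|^2/(2L),&|z|\le L,\\ |z|-\operatorname{Re}z,&|z|\ge L.\end{cases}$$
Let $\mathcal U(L,\ell)$ be the set of subharmonic functions $\varphi$ on $\mathbb C$ such that
$$\varphi\le0\ \text{ on }[L,\infty),\qquad \varphi\le\ell/2+\Psi_L\ \text{ on }\mathbb C.$$
Define
$$H(L,\ell)=\sup_{\varphi\in\mathcal U(L,\ell)}\varphi(0),\qquad A(\tau)=H(\tau,1).\tag{7}$$

**Theorem 3.1.** *Consider the class $\mathcal P$ given by (1)–(3). There are positive constants $c$, $C$ and $G_0$, depending only on $(p,\kappa,\epsilon,c_0)$, such that for $G_0\le G\le n$ and for both $\theta=\bar\beta$ and $\theta=\Omega$,*
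$$c\,n^{-1/2}+(\log G)^{-C}G^{-A(\tau)}\ \le\ R_n(\theta)\ \le\ C\,n^{-1/2}+(\log G)^{C}G^{-A(\tau)}.$$
*The lower bound holds even if the errors are known to be $N(0,1)$ and independent of $(X,Z)$.*

The exponent does not depend on the number of regressors, and it is the same for the two targets. The next result evaluates it. For $0<\tau\le\pi^{-2}$ put
$$\alpha(\tau)=\frac2\pi\int_0^{s}\sqrt{1-t^2}\,dt=\frac{\arcsin s+s\sqrt{1-s^2}}{\pi},\qquad s=\pi\sqrt\tau.$$

**Theorem 3.2.** *The function $A$ is continuous, concave and strictly increasing on $(0,\infty)$. Moreover:*

*(i) $A(\tau)=\alpha(\tau)$ for $\tau\le1/(\pi^2+4)$.*

*(ii) $\alpha(\tau)\le A(\tau)\le\pi^{-1}\arctan(\pi/2)+2\tau$ for $1/(\pi^2+4)\le\tau\le1/\pi^2$.*

*(iii) The equation $A(\tau_*)=1/2$ has a unique solution, and*
$$0.0902<\frac{\arctan(2/\pi)}{2\pi}\le\tau_*\le\frac1{\pi^2}<0.1014.$$

Thus $\min\{A(\tau),1/2\}$ is known in closed form except for $1/(\pi^2+4)<\tau<1/\pi^2$. On that interval the two bounds in (ii), capped at $1/2$, differ by less than $0.01$.

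**Corollary 3.3.** *In the setting of Theorem 3.1, let $n\to\infty$.*

*(i) If $n/G\ge1$ stays bounded, then $R_n(\theta)=\exp\{-2\sqrt{L\log n}+O(\log\log n)\}$.*

*(ii) If $\tau\to\tau_0\in(0,\tau_*]$, then $R_n(\theta)=n^{-A(\tau_0)+o(1)}$.*

*(iii) If $\tau\to\tau_0\in(\tau_*,\infty)$, then $R_n(\theta)\asymp n^{-1/2}$.*

The critical number of groups for root-$n$ estimation is therefore $(\epsilon\kappa/\tau_*)\,n/\log n$, where $9.86<1/\tau_*<11.09$.

## 4 Performance of the Kernel Estimator

We now compare these limits with the average of the estimates (4). The following bound allows the bandwidth to be chosen with knowledge of both the sample and $\bar\beta$. It therefore covers cross-validation and every other selection rule.

**Proposition 4.1.** *Let $p=1$, $G_0\le G\le n$ and $\tau\le1$. For some $P\in\mathcal P$,*
$$E\inf_{0<\lambda\le1}\Big|\frac1G\sum_g\hat\beta_\lambda(g)-\bar\beta\Big|\ \ge\ c\,e^{-L}-C\sqrt{\frac{\log G}{G}},$$
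*where the positive constants $c$, $C$ and $G_0$ depend only on $\kappa$ and $\epsilon$.*

When $n/G$ is bounded, this error stays away from zero, although the minimax error tends to zero. When $\tau\to\tau_0<1/2$, the exponent of the kernel estimator is at most $\tau_0$, because $e^{-L}=G^{-\tau}$. Table 1 evaluates the two formulas.

Table 1: Exponent $\gamma$ in the worst-case error $n^{-\gamma+o(1)}$

| Limit of $\tau$ | 0.01 | 0.02 | 0.05 | 0.07 | 0.11 |
|---|---|---|---|---|---|
| Kernel estimator ($p=1$), at most | 0.010 | 0.020 | 0.050 | 0.070 | 0.110 |
| Minimax (any fixed $p$) | 0.197 | 0.273 | 0.407 | 0.459 | 0.500 |

## 5 Summary

Under (1)–(3) we have determined, up to logarithmic factors, how well the mean and covariance of group-specific coefficients can be estimated. In the worst case, kernel smoothing needs $L$ to be about $\frac12\log n$ or more for root-$n$ accuracy. About $0.102\log n$ suffices for the best estimator, and no estimator succeeds with $0.090\log n$.

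We have not found $\tau_*$ in closed form. The estimator (6) uses the constants in (3), and it is meant to establish attainability rather than for routine use. Our results do not cover groups of fixed size, classes with an upper bound on the group probabilities, or coefficients that also vary with a continuous covariate.

## A Proof of Theorem 3.1

### A.1 Preliminaries

We collect the conventions and standard facts used below.

1. Constants $c$ and $C$ depend only on $(p,\kappa,\epsilon,c_0)$ and may change from line to line. We take $G$ large and write $H=H(L,\ell)$ and $\delta=1/\ell$. For a signed measure $\sigma$ on $(0,\infty)$, we write $\hat\sigma_j=\int q_\mu(j)\,\sigma(d\mu)$.

2. The function $\Psi_L$ is 2-Lipschitz, vanishes on $[L,\infty)$, and is nondecreasing in $L$. For $t>0$,
$$\Psi_{tL}(tz)=t\Psi_L(z),\qquad \Psi_L(z)\ge\max\{|z|,L/2\}-\operatorname{Re}z.\tag{A.1}$$

3. It follows that $H$ is nondecreasing in both arguments and that $H(tL,t\ell)=tH(L,\ell)$. In particular, $e^{-H}=G^{-A(\tau)}$. We have $0\le H\le(L+\ell)/2$. The upper value is attained when $L\ge\ell$, by $\varphi(z)=(L+\ell)/2-\operatorname{Re}z$. Also, $H(tL,\ell)$ lies between $H$ and $tH$, so
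$$|H(tL,\ell)-H|\le C\qquad\text{if }L\le\ell\text{ and }|t-1|\le C\delta.\tag{A.2}$$

4. We use the following case of the Ohsawa–Takegoshi extension theorem (Ohsawa & Takegoshi 1987, Ohsawa 1988). If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(0)>-\infty$, there is an entire $F$ with $F(0)=1$ and
$$\int_{\mathbb C}\frac{|F(z)|^2e^{-2\varphi(z)}}{(1+|z|^2)^2}\,d\mathrm{Area}(z)\le Ce^{-2\varphi(0)},\tag{A.3}$$
where $C$ is absolute. Other facts on subharmonic functions can be found in Ransford (1995).

5. We use the multivariate Mecke formula (Last & Penrose 2017, Chapter 4). Let $\xi$ be a Poisson process with finite intensity measure $\Lambda$. Sum a function $J(x_1,\dots,x_k;\text{remaining points})$ over ordered $k$-tuples of distinct points of $\xi$. The expectation of this sum is $\int EJ(x_1,\dots,x_k;\xi)\,\Lambda^k(dx)$, provided $J$ is nonnegative or the integral converges absolutely.

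### A.2 The main argument

*Proof of Theorem 3.1, upper bound.* The estimators and targets are bounded, and $P(N>n)\le C/n$. We may therefore analyze the estimator as if $N$ observations were always available. The groups then form independent Poisson processes. Put $L_0=(1-n^{-1/3})L$.

Fix a group $g$. Let $\Lambda$ be the intensity measure of its regressors, and let $M$ be the total mass of $\Lambda$. For an admissible tuple $x$ and a point $w$ of the simplex, put $\mu_r=\Lambda(B_r)$ and $\mu=\sum_rw_r\mu_r$. By (3), all of these numbers lie in $[\epsilon M,M]$, and $\epsilon M\ge L_0$.

Continue the arrival process beyond time one. The first $k$ accepted regressors in Step 1 have law $\prod_r\mathbf 1(x_r\in B_r)\Lambda(dx_r)/\mu_r$. Given them, the waiting times $t_r$ are independent exponentials with rates $\mu_r$. Substitute $t_r=tw_r$, and let $dw$ denote the uniform probability on the simplex. The probability that the first tuple is completed by time $t_0$ is then
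$$\int_{x\text{ admissible}}\Lambda^k(dx)\int dw\int_0^{t_0}\frac{t^{k-1}e^{-t\mu}}{(k-1)!}\,dt.$$
Letting $t_0\to\infty$ shows that
$$Q(dx,dw)=\mu^{-k}\,\mathbf 1(x\text{ admissible})\,\Lambda^k(dx)\,dw$$
is a probability measure. (This is Feynman's simplex formula for $1/\prod_r\mu_r$.) Taking $t_0=1$ gives
$$P(K_g\ge1)=\int\sum_{j\ge k}q_\mu(j)\,dQ.\tag{A.4}$$

All acceptance rates are at least $L_0$. Hence $K_g$ is stochastically at least $\lfloor N_0/k\rfloor$, where $N_0\sim\text{Poisson}(L_0)$. The completed tuples are disjoint, so (5) gives
$$E|\bar T_g-\theta_g|^2\le C\,E(1+K_g)^{-1}\le Ck\,E(1+N_0)^{-1}\le C/L.\tag{A.5}$$

Suppose first that $L>\ell$. By (A.4), the bias of $\bar T_g$ is at most
$$CP(N_0<k)\le CL^{-1/2}e^{-L/2}\le C(GL)^{-1/2}.$$
Since $GL=\epsilon\kappa n$, this and (A.5) show that the average over groups has mean squared error at most $C/n$.

Now let $L\le\ell$, and take the weights of Lemma A.1. Under the Mecke formula, $N_I$ is Poisson with mean $\mu$. We also have $\mu^kq_\mu(j)\,j!/(j+k)!=q_\mu(j+k)$. Thus the sum in (6) has mean $\theta_g\int\sum_{j\ge k}a_jq_\mu(j)\,dQ$, with absolute convergence by (A.8). Since $a_j=1$ for $j<k$, (A.4) yields
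$$|E\hat\theta_g-\theta_g|=|\theta_g|\,\Big|\int\sum_{j\ge0}a_jq_\mu(j)\,dQ\Big|\le\ell^Ce^{-H}.\tag{A.6}$$

Let $S$ be the size of the group. The sum in (6) has at most $S^k$ terms, so its squared norm is at most $S^k$ times the sum of the squared norms of its terms. Under the Mecke formula, $S=k+N_I+N'$, where $N'$ is an independent Poisson variable with mean $M-\mu\le\mu/\epsilon$. We have
$$E(k+j+N')^k\le C(1+j)^k(1+\mu)^k,\qquad (1+j)^k\,\frac{j!}{(j+k)!}\le1.$$
By (5), the second moment of the sum in (6) is therefore at most
$$C\int(1+\mu)^k\sum_{j\ge k}a_j^2q_\mu(j)\,dQ\le\ell^CGe^{-2H}.\tag{A.7}$$
Independence across groups and (A.5)–(A.7) bound the mean squared error of $G^{-1}\sum_g\hat\theta_g$ by $C/n+\ell^Ce^{-2H}$. Truncation does not increase this error. Finally, $\Omega$ is a Lipschitz function of the two bounded averages. □

*Proof of Theorem 3.1, lower bound.* We use independent $N(0,1)$ errors and $\beta(g)=(b_g,0,\dots,0)'$. The regressor is $X=(D,W')'$, where $D\in\{0,1\}$ and $W$ is uniform on $[-1,1]^{p-1}$, independently of $(D,Z)$.

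The second part of (3) holds whenever $P(D=1|Z=g)\ge\epsilon$. Indeed, if $\sum_{j\ge2}|v_j|\le1/4$, then $|v'X|\ge1/2$ when $D=1$. Otherwise $|v_j|>1/(4p)$ for some $j\ge2$, and then $P(|v'X|<c_0|Z=g)\le4pc_0\le1-\epsilon$.

*Step 1: the parametric term.* Take equiprobable groups and $D=1$. Put $b_g=b$ for $g\le G/2$ and $b_g=0$ otherwise. The samples under $b=1/2$ and $b=(1+n^{-1/2})/2$ have Kullback–Leibler divergence at most $1/8$. Both $\bar\beta_1$ and $\Omega_{11}$ differ by at least $cn^{-1/2}$ between the two cases. Hence $R_n(\theta)\ge cn^{-1/2}$.

This proves the lower bound if $L>\ell$, since then $e^{-H}=G^{-1/2}e^{-L/2}\le Cn^{-1/2}$. It also does so if $L\le\ell$ and $e^{-H}\le\ell^5G^{-1/2}$, since $G^{-1/2}\le C(\ell/n)^{1/2}$. From now on we assume
$$L\le\ell,\qquad e^{-H}>\ell^5G^{-1/2}.$$

*Step 2: priors for one group.* Take $L_1$, $\Delta$, $\nu$ and $\sigma$ from Lemma A.2. Let $\|\sigma\|\le1$ be the mass of $|\sigma|$, and put
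$$\rho=(1-\|\sigma\|/2)\,\nu+|\sigma|/2.$$
This is a probability measure with $\rho\ge\nu/2$, $\rho\ge|\sigma|/2$ and $\int(\mu-L_1)\,d\rho\le C$. Define two laws for $(\mu,b)\in[L_1,\infty)\times\{0,1\}$ by
$$\Pi_\pm(d\mu,b=1)=\rho/2\pm\sigma/8,\qquad \Pi_\pm(d\mu,b=0)=\rho/2\mp\sigma/8.$$
Each of these four measures is at least $\rho/4\ge\nu/8$, and $\Pi_\pm(b=1)=1/2\pm\Delta/8$.

Given $(\mu,b)$, let $J\sim\text{Poisson}(\mu)$. The probability that $J=0$ is the same under both priors. The $\chi^2$ divergence between the two laws of $(J,b\mathbf 1(J\ge1))$ is therefore at most
$$2\sum_{j\ge1}\frac{(\hat\sigma_j/4)^2}{\hat\nu_j/8}\le\frac1G.$$

*Step 3: the full sample.* Let $G'=\lfloor\delta^2G\rfloor$, and draw $(\mu_g,b_g)$, $g\le G'$, independently from $\Pi_\pm$. Generate a Poisson sample as follows.

- In a group $g\le G'$, observations with $D=1$ have intensity $\mu_g$, and those with $D=0$ have intensity $(1-\epsilon)L_1/\epsilon$.
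- Every other group has $D=1$, $b_g=0$ and intensity $M_0$, where $G'L_1/\epsilon+(G-G')M_0=(1+\delta)n$.

Since $\kappa<1$, for large $G$ every group has intensity at least $L_1/\epsilon=(1+2\delta)\kappa n/G$. Also, $P(D=1|Z=g)\ge\epsilon$. The total intensity is $(1+\delta)n+\sum_{g\le G'}(\mu_g-L_1)$. By Markov's inequality and $G\le n$, it is at most $(1+2\delta)n$ with probability at least $1-C\delta$. On that event the normalized intensity is a member of $\mathcal P$.

The sample contains at least $n$ observations with probability tending to one. Given this event and the parameters, its first $n$ observations, in random order, are i.i.d. from the normalized intensity. Any estimator can be applied to them.

Let $J_g$ count the observations with $D=1$ in group $g$. Given $(J_g,b_g\mathbf 1(J_g\ge1))_{g\le G'}$, the sample has the same law under both priors. By Step 2, the $\chi^2$ divergence between the two laws of the sample is at most $(1+1/G)^{G'}-1$, which tends to zero.

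*Step 4: separation.* Under the two priors, $\bar\beta_1$ has mean $(G'/G)(1/2\pm\Delta/8)$ and standard deviation at most $\sqrt{G'}/G$. Moreover, $\Delta\sqrt{G'}\ge c\ell\to\infty$. With probability tending to one, $\bar\beta_1$ therefore lies on the corresponding side of $G'/(2G)$, at distance at least $G'\Delta/(16G)$.

Since $b_g\in\{0,1\}$, we have $\Omega_{11}=\bar\beta_1-\bar\beta_1^2$. This function has slope at least $1/2$ on $[0,G'/G]$, so $\Omega_{11}$ is separated by at least half as much.

An estimator of either target gives a test between the priors, by comparison with the separating value. By Step 3, the two error probabilities of this test sum to at least $1-o(1)$. Hence for some $P\in\mathcal P$ the estimation error is at least $G'\Delta/(32G)$ with probability at least $1/4$. Thus $R_n(\theta)\ge c\ell^{-5}e^{-H}$. Averaging this bound with that of Step 1 completes the proof. □

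### A.3 Two lemmas

**Lemma A.1.** *Let $L\le\ell$ and $L_0=(1-n^{-1/3})L$. There are real numbers $a_j$, with $a_0=\dots=a_{k-1}=1$, such that for all $\mu\ge L_0$,*
$$\Big|\sum_ja_jq_\mu(j)\Big|\le\ell^Ce^{-H},\qquad (1+\mu)^k\sum_ja_j^2q_\mu(j)\le\ell^CGe^{-2H}.\tag{A.8}$$

*Proof.* Put $t=1-\delta$ and $L'=t^kL_0$. By (A.2), some $\varphi\in\mathcal U(L',\ell)$ has $\varphi(0)\ge H-C$. Take $F$ from (A.3). The submean inequality for $|F|^2$ on a disc of radius $r\le1$ gives
$$|F(z)|\le Cr^{-1}(1+|z|^2)\,e^{-H}\exp\Big(\sup_{|z'-z|\le r}\varphi(z')\Big).$$
With $r=1$ we obtain
$$|F(z)|\le C(1+|z|^2)\sqrt G\,e^{-H+\Psi_{L'}(z)}.\tag{A.9}$$

For $\mu\ge L'$, we have $\varphi\le\ell/2+2$ on the unit disc about $\mu$, and $\varphi\le0$ on the radius $[\mu,\mu+1]$. In the disc slit along this radius, the harmonic measure of the circle at $z'$ is at most $2|z'-\mu|^{1/2}$. Hence $\varphi(z')\le(\ell+4)|z'-\mu|^{1/2}$. Taking $r=\ell^{-2}$ gives
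$$|F(\mu)|\le C\ell^2(1+\mu^2)e^{-H},\qquad \mu\ge L'.\tag{A.10}$$

Replacing $F(z)$ by $\{F(z)+\overline{F(\bar z)}\}/2$ preserves (A.9), (A.10) and $F(0)=1$. We may thus write $e^zF(z)=\sum_ja^{(1)}_jz^j/j!$ with real coefficients.

For $\mu\ge L'$ we have $\operatorname{Re}z+\Psi_{L'}(z)\le|z|^2/(2\mu)+\mu/2$. Cauchy's estimate on the circle $|z|^2=\mu j$ then gives
$$(a_j^{(1)})^2q_\mu(j)\le CGe^{-2H}(1+\mu j)^2\,\frac{j!\,e^j}{j^j}\le CGe^{-2H}(1+\mu)^2(1+j)^3.$$
For $j=0$, the same bound follows from (A.9) at $z=0$.

Let $a^{(2)}_j=t^ja^{(1)}_j$, and note that $t^jq_\mu(j)=e^{-\delta\mu}q_{t\mu}(j)$. For $t\mu\ge L'$,
$$\sum_ja_j^{(2)}q_\mu(j)=e^{-\delta\mu}F(t\mu),\qquad \sum_j(a_j^{(2)})^2q_\mu(j)\le CGe^{-2H}e^{-\delta\mu}(1+\mu)^2\sum_jt^j(1+j)^3.$$
The last series is at most $C\ell^4$. The factor $e^{-\delta\mu}$ absorbs any fixed power of $1+\mu$ at the cost of a power of $\ell$. So $a^{(2)}$ satisfies (A.8) for all $\mu\ge t^{k-1}L_0$, and $a_0^{(2)}=1$.

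Finally, let $\gamma_0,\dots,\gamma_{k-1}$ be the Lagrange weights that recover the value at $0$ of a polynomial of degree less than $k$ from its values at $1,t,\dots,t^{k-1}$. They satisfy $|\gamma_i|\le C\ell^{k-1}$. Put
$$a_j=\sum_{i=0}^{k-1}\gamma_i\,E\big[a^{(2)}_{\mathrm{Bin}(j,\,t^i)}\big].$$
The expectation $E[a^{(2)}_{\mathrm{Bin}(j,y)}]$ is a polynomial in $y$ of degree at most $j$, and it equals one at $y=0$. Hence $a_j=1$ for $j<k$. Binomial thinning turns $\text{Poisson}(\mu)$ into $\text{Poisson}(t^i\mu)$. Thus (A.8) for $a$ follows from (A.8) for $a^{(2)}$ and Jensen's inequality. □

**Lemma A.2.** *Suppose that $L\le\ell$ and $e^{-H}>\ell^5G^{-1/2}$. Put $L_1=(1+2\delta)L$ and $\Delta=\ell^{-3}e^{-H}$. Let $\nu$ be the probability measure with mass proportional to $(1+r)^{-3}$ at $L_1+r$, $r=0,1,\dots$. There is a finitely supported signed measure $\sigma$ on $[L_1,\infty)$ such that*
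$$\int d\sigma=\Delta,\qquad \int(1+\mu)\,d|\sigma|\le1,\qquad \sum_{j\ge1}\hat\sigma_j^2/\hat\nu_j\le1/G.$$

*Proof.* Consider the Hilbert space of real sequences with norm $\|a\|^2=\sum_ja_j^2\hat\nu_j$, and put $F_a(z)=\sum_ja_jq_z(j)$. For $\mu>0$,
$$\sum_j|q_z(j)|^2/q_\mu(j)=\exp(|z-\mu|^2/\mu).$$
Let $\mu$ be the smallest atom of $\nu$ that is at least $|z|$. Then $|z-\mu|^2/(2\mu)\le\Psi_{L_1}(z)+1/2$ and $\hat\nu_j\ge c(1+|z|)^{-3}q_\mu(j)$. By the Cauchy–Schwarz inequality, $F_a$ is entire and
$$|F_a(z)|\le C\|a\|(1+|z|)^2e^{\Psi_{L_1}(z)}.\tag{A.11}$$

Let $\mathcal B=\{a:a_0=0,\ \|a\|\le\Delta\sqrt G\}$. We claim that no $a\in\mathcal B$ satisfies
$$|1-F_a(\mu)|\le\Delta(1+\mu)\quad\text{for all }\mu\ge L_1.\tag{A.12}$$
Suppose that one does. Put $t=1-\delta$, $L_2=L_1/t$ and $F(z)=e^{-\delta z}\{1-F_a(tz)\}$. Then $F(0)=1$, and $|F|\le C\ell\Delta$ on $[L_2,\infty)$. By (A.1),
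$$\Psi_{L_1}(tz)-\delta\operatorname{Re}z=t\Psi_{L_2}(z)-\delta\operatorname{Re}z\le\Psi_{L_2}(z)-\delta|z|.$$
Apply (A.11) to the sequence $(1-a_j)$, whose norm is at most $1+\Delta\sqrt G\le2\Delta\sqrt G$. This gives $|F|\le C\ell^2\Delta\,e^{\ell/2+\Psi_{L_2}}$ on $\mathbb C$.

Hence $\log|F|-\log(C\ell^2\Delta)$ belongs to $\mathcal U(L_2,\ell)$. Evaluating it at zero and using (A.2), we get
$$H+\log\ell-\log C\le H(L_2,\ell)\le H+C.$$
This is false for large $G$, which proves the claim.

The set $\mathcal B$ is weakly compact, and each map $a\mapsto F_a(\mu)$ is weakly continuous by (A.11). So (A.12) is already infeasible on some finite set $\mu_1,\dots,\mu_m$. Equivalently, the vector of ones lies outside the compact convex set
$$\big\{\big(F_a(\mu_i)+\Delta(1+\mu_i)y_i\big)_{i\le m}:\ a\in\mathcal B,\ |y_i|\le1\big\}.$$
A strictly separating linear functional is a signed measure $\sigma$ on these points such that
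$$\int d\sigma>\Delta\sqrt G\Big(\sum_{j\ge1}\hat\sigma_j^2/\hat\nu_j\Big)^{1/2}+\Delta\int(1+\mu)\,d|\sigma|.$$
Rescaling $\sigma$ so that $\int d\sigma=\Delta$ proves the lemma. □

## B Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Convex combinations of subharmonic functions are subharmonic, so $H(1,\ell)$ is concave in $\ell$. Therefore $A(\tau)=\tau H(1,1/\tau)$ is concave, and hence continuous. It is nondecreasing and equals $(1+\tau)/2$ for $\tau\ge1$. By concavity it is then strictly increasing.

Fix $\tau<\pi^{-2}$ and let $s=\pi\sqrt\tau$. The functions below come from the classical hodograph method for free boundaries; we verify their properties directly. On the strip $0\le\operatorname{Im}\omega\le\pi/2$ define
$$z(\omega)=\frac{\omega^2}{\pi^2}\Big(1+\frac{s^2}{\sinh^2\omega}\Big)=\frac{(1-s^2)\omega^2+s^2\omega^2\coth^2\omega}{\pi^2},$$
$$\Phi(\omega)=\frac1\pi\Big\{2\omega+s^2\Big(\frac{\omega}{\sinh^2\omega}-\coth\omega\Big)\Big\},\qquad h=\operatorname{Im}\Phi.$$
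The singularities at zero are removable, and $h$ is bounded and harmonic. Also, $z(\omega)=\omega^2/\pi^2+o(1)$ as $|\operatorname{Re}\omega|\to\infty$. Substitution gives three facts.

**(a)** For real $\omega$, we have $h(\omega)=0$. The value $z(\omega)$ increases strictly from $\tau$ to $\infty$ with $|\omega|$.

**(b)** For $\omega=t+i\pi/2$, put $y(t)=(1-s^2/\cosh^2t)^{1/2}$. Then $z=\frac14(2t/\pi+i)^2y(t)^2$. Hence $|z|\ge(1-s^2)/4$ and
$$h=\tfrac12\{1+y(t)^2\}=\tfrac12+|z|-\operatorname{Re}z.$$

**(c)** For $\omega=it$ with $0\le t\le\pi/2$, the value $z=\pi^{-2}\{s^2t^2\cot^2t-(1-s^2)t^2\}$ decreases strictly from $\tau$ to $-(1-s^2)/4$. It vanishes at $\omega_0=i\arcsin s$, and $h(\omega_0)=\alpha(\tau)$.

*Step 1: $A\le\alpha$ for $\tau\le1/(\pi^2+4)$.* The condition on $\tau$ says that $(1-s^2)/4\ge\tau$. By (b), on the upper edge of the strip we then have $h=1/2+\Psi_\tau(z)$.

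Let $\varphi\in\mathcal U(\tau,1)$. The function $\varphi(z(\omega))-h(\omega)$ is subharmonic in the strip and nonpositive on both edges. It is bounded above, because $\Psi_\tau$ is Lipschitz and $\Psi_\tau(\omega^2/\pi^2)$ is bounded on the strip. By the Phragmén–Lindelöf principle it is nonpositive at $\omega_0$. That is, $\varphi(0)\le\alpha(\tau)$.

*Step 2: $A\ge\alpha$ for $\tau\le\pi^{-2}$.* The function $\sinh$ maps the half-strip $\{\operatorname{Re}\omega>0,\ 0<\operatorname{Im}\omega<\pi/2\}$ onto the first quadrant. On this half-strip we may therefore define
$$f=\Big(1+\frac{s^2}{\sinh^2\omega}\Big)^{1/2}\quad\text{with }\operatorname{Re}f>0>\operatorname{Im}f,\qquad \zeta=\frac2\pi\,\omega f.$$
Then $z=\zeta^2/4$, and differentiation gives $\Phi'=f\zeta'$.

By (a)–(c), $\zeta$ extends continuously to the boundary of the half-strip and maps it one-to-one as follows.

- The lower edge goes onto $[2\sqrt\tau,\infty)$.
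- The left edge goes onto $[0,2\sqrt\tau]\cup i[0,\sqrt{1-s^2}]$.
- The upper edge goes onto $\Gamma=\{(2t/\pi+i)y(t):t\ge0\}$, which is the graph of a positive smooth function on $[0,\infty)$.

Since $\zeta=2\omega/\pi+o(1)$ at infinity, the argument principle applies. It shows that $\zeta$ maps the half-strip conformally onto the part $\mathcal D$ of the first quadrant below $\Gamma$.

Write $\zeta=x+iy$. Define $V=h\circ\zeta^{-1}$ on the closure of $\mathcal D$, and $V=(1+y^2)/2$ on the rest of the quadrant. Extend $V$ to the plane so that it is even in $x$ and in $y$. By (b), $V$ is continuous. By (a), it vanishes on the two rays $\{|x|\ge2\sqrt\tau,\ y=0\}$. It is nonnegative, since $h$ is bounded and harmonic with nonnegative boundary values.

In $\mathcal D$, the identity $\Phi'=f\zeta'$ gives $V_y+iV_x=f$. The boundary values of $f$ are purely imaginary on $[0,2\sqrt\tau)$, real on the imaginary axis, and equal to $y$ on $\Gamma$. So $V$ is continuously differentiable away from the two rays. Its distributional Laplacian there is a function with values $0$ and $1$, and hence $V$ is subharmonic there. On the rays, the submean inequality holds because $V$ attains its minimum. Thus $V$ is subharmonic on the whole plane.

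In $\mathcal D$ we also have
$$V_y-y=\Big(1-\frac2\pi\operatorname{Im}\omega\Big)\operatorname{Re}f-\frac2\pi\operatorname{Re}\omega\,\operatorname{Im}f>0.$$
So $V-(1+y^2)/2$ increases along vertical segments until it reaches zero on $\Gamma$. It follows that $V\le(1+y^2)/2$ everywhere.

As $V$ is even, $\varphi(z)=V(2\sqrt z)$ is well defined and continuous. It is subharmonic away from zero, and therefore on all of $\mathbb C$. It vanishes on $[\tau,\infty)$, and by (A.1),
$$\varphi(z)\le\tfrac12+|z|-\operatorname{Re}z\le\tfrac12+\Psi_\tau(z).$$
Thus $A(\tau)\ge\varphi(0)=\alpha(\tau)$. The case $\tau=\pi^{-2}$ follows by continuity.

*Step 3: conclusion.* Steps 1 and 2 prove (i) and the lower bound in (ii). At $\tau_1=1/(\pi^2+4)$ we have
$$\alpha'(\tau_1)=2,\qquad \alpha(\tau_1)=\pi^{-1}\arctan(\pi/2)+2\tau_1.$$
The concave function $A$ agrees with $\alpha$ to the left of $\tau_1$, so it lies below this tangent line. That is the upper bound in (ii). The tangent equals $1/2$ at $\tau=\arctan(2/\pi)/(2\pi)$, while $\alpha(\pi^{-2})=1/2$. This proves (iii). □

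*Proof of Corollary 3.3.* Since $\alpha(\tau)=2\sqrt\tau+O(\tau^{3/2})$, bounded $n/G$ gives $\ell A(\tau)=2\sqrt{L\log n}+o(1)$. Part (i) then follows from Theorem 3.1. In (ii) and (iii) we have $\log G/\log n\to1$, and the claims follow from Theorem 3.1 because $A$ is continuous and strictly increasing. □

## C Proof of Proposition 4.1

Take $u_i=0$, and divide the groups into two types.

- Each of $G_1=\lfloor G/2\rfloor$ groups has probability $\kappa/G$, regressor $X\sim\text{Bernoulli}(\epsilon)$ and coefficient $1$.
- The other $G_2=G-G_1$ groups share the remaining probability equally. They have $X=1$ and coefficient $0$.

This distribution belongs to $\mathcal P$. Let $J_g$ count the observations with $X=1$ in group $g$, and let $J=\sum_gJ_g$. We may ignore the event $J=0$, whose probability is at most $2^{-n}$.

Let $\hat r$ be the fraction of these $J$ observations that come from groups of the first type, and let $r$ be its population value. Then $E|\hat r-r|\le Cn^{-1/2}$. Also, $rG_2\le\epsilon\kappa(1-r)G_1$, and so $r\le1/2$.

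Formula (4) becomes
$$\hat\beta_\lambda(g)=\beta(g)+\psi(J_g)\{\hat r-\beta(g)\},\qquad \psi(j)=\frac{\lambda J}{(1-\lambda)j+\lambda J}.$$
The function $\psi$ is nonnegative and nonincreasing, with $\psi(0)=1$. Therefore
$$\bar\beta-\frac1G\sum_g\hat\beta_\lambda(g)=\frac{1-\hat r}G\sum_{\text{type 1}}\psi(J_g)-\frac{\hat r}G\sum_{\text{type 2}}\psi(J_g).\tag{C.1}$$

For either type, let $S_j$ be the number of its groups with $J_g>j$. Multinomial counts are negatively associated (Joag-Dev & Proschan 1983), so the indicators in $S_j$ have nonpositive covariances. Hence $\sum_j\operatorname{Var}(S_j)\le\sum_jES_j\le n$, and so $E\max_j|S_j-ES_j|\le\sqrt n$.

By summation by parts, each sum in (C.1) is within $\max_j|S_j-ES_j|$ of its expectation computed with $\psi$ held fixed. This holds simultaneously for all nonincreasing $\psi$ with values in $[0,1]$. We may thus replace both sums by these expectations, and $\hat r$ by $r$. The supremum over $\lambda$ of the resulting error has mean at most $C\sqrt n/G\le C\sqrt{\ell/G}$.

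Counts of the second type are stochastically larger than those of the first, which are $\mathrm{Bin}(n,L/n)$. After the replacement, (C.1) is therefore at least
$$\frac{(1-r)G_1-rG_2}{G}\,P\{\mathrm{Bin}(n,L/n)=0\}\ \ge\ \frac{(1-\epsilon\kappa)G_1}{2G}\Big(1-\frac Ln\Big)^n\ \ge\ c\,e^{-L}.$$
The last step uses $L\le\ell\le\log n$. This bound does not depend on $\lambda$, which proves the proposition. □
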